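\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{insight}{Insight}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\DR}{\mathsf{D}}
\newcommand{\Lap}{\mathsf{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dte}{d_{\mathrm{test}}}
\newcommand{\dtr}{d_{\mathrm{train}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Isoperimetry on Product Spaces and a Memorization\\ Phase Transition for Stable Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

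\begin{abstract}
Accurate learners may have to memorize their data, but it has been suggested that they stay close to oracle learners that memorize little.
We determine how little for uniformly stable algorithms, measuring closeness by the absolute loss difference on individual examples.
The answer has a phase transition.
For $n$ examples, argument stability $\gamma$ and a $1$-Lipschitz loss, the mutual information needed at distortion $\epsilon$ is $\Theta(n\gamma^2/\epsilon^2)$ in the worst case, as long as $\gamma n^{1/4+\delta}\lesssim\epsilon\lesssim\gamma\sqrt n$.
This is $o(\sqrt n)$ in every dimension.
Below $\epsilon\asymp\gamma n^{1/4}$ it jumps to $\Omega(n)$.
The upper bound comes from a vector-valued isoperimetric inequality for arbitrary product spaces, which has the Gaussian leading term and an unavoidable discrete term.
We prove it by a Wright--Fisher localization and a dimension-free comparison theorem: seen through a private channel, any product measure is dominated by a Gaussian with constant $1+o(1)$.
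For Gradient Descent on convex-Lipschitz-bounded problems, the best rate certified by one surrogate with this distortion is $n^{-1/4+o(1)}$, and a perturbation that reads only the output weight attains it.
\end{abstract}

\section{Introduction}

Information-theoretic bounds control the generalization error by the mutual information (MI) between the training set and the output \citep{xu}, or by its conditional variant \citep{steinke}.
They fail on convex-Lipschitz-bounded (CLB) problems.
Gradient Descent (GD) generalizes there because it is stable \citep{bassily}, yet its output can carry $\Omega(n)$ nats, and Gaussian perturbation does not repair the bound \citep{haghifam}.
In fact, every learner with the optimal rate must memorize on some instances \citep{livni,attias}.

\citet{peng} propose a way around this trade-off: a learner that memorizes may still be close to an oracle learner that does not.
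Their omniscient trajectories recover the $O(1/\sqrt n)$ rate of GD.
However, the argument uses a different oracle $\E[W\mid Z_{-i}]$ for each example $i$, and each oracle may retain everything about the other $n-1$ examples.
It therefore does not say how much a \emph{single} nearby learner must remember.
They also leave open whether perturbations that depend only on the output weight can overcome the failure on CLB problems.

We answer both questions for per-example distortion.
Let $\mathcal R_n(\gamma,\epsilon)$ be the least MI of a surrogate whose loss on a training or test example differs from the original by at most $\epsilon$ in expected absolute value.
We take the worst case over dimensions, data distributions, $1$-Lipschitz losses and $\gamma$-stable algorithms.
For every fixed $\delta>0$ and large $n$, we prove
\begin{equation}\label{eq:summary}
\mathcal R_n(\gamma,\epsilon)\asymp_\delta\frac{n\gamma^2}{\epsilon^2}\quad\text{if }C_\delta\gamma n^{1/4+\delta}\le\epsilon\le c\gamma\sqrt n,
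\qquad
\mathcal R_n(\gamma,\epsilon)\ge cn\quad\text{if }\epsilon\le c\gamma n^{1/4}.
\end{equation}
As the required accuracy increases, the information grows smoothly to about $\sqrt n$.
It then jumps to at least order $n$ while $\epsilon$ changes by a factor $n^{o(1)}$.

The difficult part is the upper bound, which is an isoperimetric statement.
For smooth functions of Gaussian inputs, it follows from a recent vector-valued isoperimetric inequality \citep{synthetic}.
That inequality cannot carry over unchanged to arbitrary data, since it predicts no jump.
We find its counterpart for stable functions on product spaces.
The proof reveals the training set gradually and tracks the Gaussian width of the loss vector.
It passes through about $\log n$ scales, so it cannot afford to lose a constant factor at each one.
We avoid that loss by showing that a private observation can barely exploit the non-Gaussianity of its input.

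Our contributions are:
1) a Gaussian comparison theorem for private channels with constant $1+o(1)$ (Theorem~\ref{thm:clt});
2) a vector-valued isoperimetric inequality for stable functions on any product space (Theorem~\ref{thm:width});
3) the trade-off and phase transition \eqref{eq:summary} (Theorems~\ref{thm:main} and~\ref{thm:lower}); and
4) the exact exponent of single-surrogate bounds for GD (Corollary~\ref{cor:gd}).

\section{Preliminary}

We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms.
For a random vector $F$, let $\|F\|_p=(\E|F|^p)^{1/p}$ and $\sd(F)=\|F-\E F\|_2$.
The letter $N$ denotes a standard Gaussian vector, and logarithms are natural.
Constants $c,C>0$ are absolute, $C_\delta$ depends only on $\delta$, and all may change between lines.

\subsection{Stable Algorithms and Surrogates}

The training set is $S=(Z_1,\dots,Z_n)\sim\mu^n$ on a standard Borel space, and $Z'\sim\mu$ is a fresh example.
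The loss $\ell(w,z)$ is measurable and $L$-Lipschitz in $w\in\mathcal W\subseteq\R^d$.
Two inputs are \emph{neighbors} if they differ in one coordinate.
A measurable map $W=W(S)$ is \emph{$\gamma$-stable} if $|W(s)-W(s')|\le\gamma$ for all neighbors $s,s'$.

\begin{definition}[Surrogate]
A surrogate is a random $\hat W\in\mathcal W$, jointly distributed with $S$. Its distortions are
\[
\dte=\E|\ell(W,Z')-\ell(\hat W,Z')|,\qquad
\dtr=\frac1n\sum_{i=1}^n\E|\ell(W,Z_i)-\ell(\hat W,Z_i)|.
\]
It is \emph{weight-dependent} if $S\to W\to\hat W$ is a Markov chain.
\end{definition}

As in \citet{haghifam} and \citet{peng}, a surrogate may be designed with knowledge of $\mu$.
The absolute values matter, because with signed differences a constant surrogate gives a tautology \citep{haghifam}.
A problem is CLB if, in addition, the loss is convex and $\mathcal W$ is closed and convex with diameter at most $D$.

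\begin{proposition}[MI bound of \citet{haghifam}, applied to $\hat W$]\label{prop:gen}
On a CLB problem, the expected generalization error of $W$ is at most
$\mathcal B(\hat W):=LD\sqrt{2I(\hat W;S)/n}+\dtr+\dte$.
\end{proposition}

\subsection{Gaussian Width of a Distribution}

The \emph{width} of a random vector $F\in\R^m$, also called Fernique's functional, is
\[
\w(F)=\sup\E\ip FN,
\]
where the supremum is over all couplings of $F$ with $N$.
It is translation invariant and subadditive.
By Cauchy--Schwarz, $\w(AF)\le\|A\|_F\sd(F)$ for any matrix $A$, and in particular $\w(F)\le\sqrt m\,\sd(F)$.
If $F$ takes finitely many values $f_a$ with probabilities $p_a$, Kantorovich duality gives
\begin{equation}\label{eq:dual}
\w(F)=\inf_\lambda\Big\{\E\max_a\big(\ip{f_a}N+\lambda_a\big)-\sum_ap_a\lambda_a\Big\}.
\end{equation}
Let $\DR_F(r)=\inf\{\|F-\hat F\|_2:I(F;\hat F)\le r\}$ be the distortion-rate function.
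We use two known results about the width.
The first is a distributional form of Talagrand's majorizing measure theorem.

\begin{proposition}[Theorems 1 and 3 of \citet{liu}]\label{prop:mmt}
If $F$ takes finitely many values, then
$c\,\w(F)\le\int_0^\infty\DR_F(r)\,r^{-1/2}dr\le C\,\w(F)$.
\end{proposition}

Liu integrates the square root of the inverse function and restricts $\hat F$ to the range of $F$. Both changes affect only the constants.

\begin{proposition}[Proposition 4.5 of \citet{synthetic}]\label{prop:iso}
If $f:\R^k\to\R^k$ is smooth, bounded and Lipschitz, then $\w(f(N))\le\E\|\nabla f(N)\|_*$.
\end{proposition}

The original statement is that Brenier rearrangement does not increase the Gaussian variation measured in the nuclear norm.
Integration by parts identifies the variation of the rearranged map with the width.
The result contains the multi-bubble inequality of \citet{milman}.

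\section{Proposed Isoperimetric Approach}\label{sec:main}

\subsection{Why Existing Perturbations Fall Short}

Adding Gaussian noise to the weights makes the MI small, but costs the trace of the loss Hessian \citep{neu}, which stability does not control.
Staying close in weight space is also too expensive.
For example, $W=\gamma x/2$ with $x$ uniform on $\{\pm1\}^n$ is $\gamma$-stable, and halving its variance takes $\Omega(n)$ nats.
So a good surrogate must move far from $W$, along directions in which the individual losses are flat.

Proposition~\ref{prop:iso} suggests why this is possible.
Suppose $W$ is a smooth function of Gaussian data with $\|\nabla W\|_F\le\gamma\sqrt n$, and consider $m$ losses that are $1$-Lipschitz.
The Jacobian of the loss vector is a product of matrices with Frobenius norms at most $\sqrt m$ and $\gamma\sqrt n$.
Its nuclear norm, and hence the width, is at most $\gamma\sqrt{nm}$.
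This is a factor $\sqrt m$ below the bound obtained from variances alone.
For general data, neither the Gaussian structure nor the chain rule is available.

\subsection{Private Channels and the Linearized Perturbation}

\begin{insight}
If an observation barely changes the posterior of each coordinate, then it correlates with the input hardly more than it could with a Gaussian input.
\end{insight}

To state this precisely, let $\chi_\alpha(r)=(|r-1|-\alpha)_+^2$, which is convex in $r$.

\begin{theorem}[Gaussian comparison for private channels]\label{thm:clt}
Let $X_i\sim\nu_i$, $i\le n$, be independent, and let $Y$ be jointly distributed with them, all taking finitely many values.
Put $r_i(z,y)=\PP(Y=y\mid X_i=z)/\PP(Y=y)$.
Suppose that, for some $0<\alpha\le c$ and $0<\kappa\le1$,
\[
\sum_i\E_{(z,y)\sim\nu_i\otimes P_Y}\,\chi_\alpha(r_i(z,y))\le\kappa^2 .
\]
For vectors $h_y=(h_{y,i})_i$ in $\bigoplus_iL^2(\nu_i)$, define
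$\Phi(h)=\E\sum_i\big(h_{Y,i}(X_i)-\int h_{Y,i}\,d\nu_i\big)$. Then
\[
\Phi(h)\le\Big(1+\frac{C}{\log(1/\alpha)}\Big)\w(h_Y)+C\sqrt\kappa\,\sd(h_Y).
\]
\end{theorem}

There is no tail assumption on $h$, and no dependence on $n$ or on the alphabets.
To apply the theorem, we need a private version of the loss vector.
Isotropic noise at the scale of the sensitivity would add too much width.
We instead pass weight noise through the linearized losses, which avoids the Hessian trace.

\begin{definition}[Linearized perturbation]\label{def:lin}
Let $G:\R^d\to\R^m$ be \emph{$\beta$-smooth}, meaning $\|\nabla G(w)-\nabla G(w')\|_F\le\beta|w-w'|$.
Its linearized perturbation at level $M$ is
\[
\tilde G(w)=G(w)+M\,\nabla G(w)N_1+\beta M^2N_2,
\]
where $N_1\in\R^d$ and $N_2\in\R^m$ are independent standard Gaussians.
\end{definition}

The first noise hides the first-order effect of a unit change in $w$.
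The second only has to hide second-order effects.

\subsection{Isoperimetry on Product Spaces and the Optimal Surrogate}

\begin{theorem}[Isoperimetry on product spaces]\label{thm:width}
Let $W\in\R^d$ be a $\gamma$-stable function of $n$ independent random variables, and let $g_1,\dots,g_m:\R^d\to\R$ be $1$-Lipschitz.
For every $\delta\in(0,1/4)$,
\[
\w\big(g_1(W),\dots,g_m(W)\big)\le C_\delta\Big(\underbrace{\gamma\sqrt{nm}}_{\text{Gaussian term}}+\underbrace{\gamma\,m\,n^{1/4+\delta}}_{\text{discrete term}}\Big).
\]
\end{theorem}

The proof runs an independent Wright--Fisher diffusion on the law of each coordinate, until only about a fraction $\tau$ of the coordinates is still random.
By Theorem~\ref{thm:clt} and Proposition~\ref{prop:iso}, the perturbed loss vector keeps a fraction $\tau^{1/2+o(1)}$ of its width.
On the few remaining coordinates the losses are nearly linear, and their width can be bounded directly.

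The surrogate is now simple to describe.
Evaluate the loss of $W$ on about $n^{1/2-\delta}$ fresh examples and add Gaussian noise.
Then draw $\hat W$ from the posterior of $W$ given these examples and noisy losses.

\begin{theorem}[Optimal surrogate]\label{thm:main}
Let $\delta\in(0,1/4)$, let $W$ be $\gamma$-stable, and let the loss be $L$-Lipschitz.
If $\epsilon\ge C_\delta L\gamma n^{1/4+\delta}$, there is a weight-dependent surrogate $\hat W$ with the same law as $W$ such that
\[
\dte\le\epsilon,\qquad\dtr\le\epsilon,\qquad I(\hat W;S)\le C_\delta\,\frac{nL^2\gamma^2}{\epsilon^2}.
\]
\end{theorem}

The loss need not be convex, smooth or bounded.
The proofs are in Appendix~\ref{app:main}.

\subsection{Discussion and Comparison}

\citet{peng} bound generalization through the alignment of the output covariance with flat directions.
Theorem~\ref{thm:main} says that stability forces a nonlinear form of such alignment.
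After $O(nL^2\gamma^2/\epsilon^2)$ nats are revealed, the remaining fluctuation of $W$ moves a typical loss by at most $\epsilon$, however large that fluctuation is in norm.

Surrogates and rate-distortion bounds go back to \citet{negrea} and \citet{sefid22}.
The closest result is that of \citet{sefid25}, who use random projection and quantization to handle the instances of \citet{livni} and \citet{attias}, as well as generalized linear problems.
Their distortion is a signed difference of generalization errors.
Ours is absolute and per-example, and we need no structure in the loss, although we do assume stability.

On the probabilistic side, the sub-Gaussian comparison theorem \citep{liu,vanhandel} resembles Theorem~\ref{thm:clt}, but it assumes light tails and loses a constant factor.
That factor would enter the exponent of $\tau$.
The elementary part of our argument, Lemma~\ref{lem:local}, would by itself give roughly $m^{3/4}$ in place of $\sqrt m$ in Theorem~\ref{thm:width}.
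Our use of a measure-valued martingale follows stochastic localization \citep{eldan}.
The proof of Theorem~\ref{thm:clt} combines the soft-maximum Lindeberg method \citep{chatterjee} with truncation and scale-separation ideas from chaining \citep{talagrand}.

\section{Tightness Study}\label{sec:lower}

Both the rate and the threshold exponent in Theorem~\ref{thm:main} are optimal, even for convex losses.

\begin{theorem}\label{thm:lower}
Let $n\ge C$ and $\gamma>0$.
In each case below, there are a CLB problem with $L=1$, a data distribution and a $\gamma$-stable algorithm for which every surrogate with $\dte\le\epsilon$ satisfies the stated bound.
\begin{enumerate}
\item[(a)] If $0<\epsilon\le c\gamma\sqrt n$, then $I(\hat W;S)\ge cn\gamma^2/\epsilon^2$. The loss is linear.
\item[(b)] If $0<\epsilon\le c\gamma n^{1/4}$, then $I(\hat W;S)\ge cn$.
\end{enumerate}
\end{theorem}

The surrogate here may depend on the entire training process.
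Theorems~\ref{thm:main} and~\ref{thm:lower} together give \eqref{eq:summary}.

The threshold has a geometric explanation.
A typical point of the Boolean cube is about $\sqrt n$ flips from the boundary of a balanced halfspace.
A stable map can send these flips to orthogonal steps, which have total displacement $\gamma n^{1/4}$.
At that scale, a Lipschitz loss can read off which side of each halfspace the data lie on.

\section{Extensions}\label{sec:ext}

Consider projected GD with $T=n^2$ steps of size $\eta=D/(Ln^{3/2})$.
It is $8D/\sqrt n$-stable by Theorem 3.2 of \citet{bassily}.

\begin{corollary}\label{cor:gd}
For this algorithm and $\delta\in(0,1/4)$,
\[
cLD\,n^{-1/4}\le\sup_{\text{CLB problem},\,\mu}\ \inf_{\hat W}\ \mathcal B(\hat W)\le C_\delta LD\,n^{-1/4+\delta}.
\]
This holds whether the infimum is over weight-dependent surrogates or over all surrogates.
\end{corollary}

Weight-dependent perturbations thus overcome the $\Omega(1)$ barrier, even with per-example distortion.
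For a single surrogate with this distortion, omniscience does not improve the exponent.
The $O(1/\sqrt n)$ rate of \citet{peng} comes from conditioning on the other examples, with a separate surrogate for each one.

The surrogate can also be chosen before the loss is known.

\begin{corollary}\label{cor:universal}
If $W$ is $\gamma$-stable and $\epsilon\ge C_\delta\gamma n^{1/4+\delta}$, there is one weight-dependent $\hat W$ with $I(\hat W;S)\le C_\delta n\gamma^2/\epsilon^2$ such that $\E|g(W)-g(\hat W)|\le\epsilon$ for every $1$-Lipschitz $g$.
\end{corollary}

\section{Conclusion and Limitation}

We proved an isoperimetric inequality for stable functions on product spaces.
It determines how much information a learner must keep in order to imitate a stable one, and it locates the accuracy at which memorization becomes unavoidable.

Several limitations remain.
The threshold is located only up to $n^\delta$, and $C_\delta$ grows quickly as $\delta\to0$.
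The surrogate needs $\mu$ and is not claimed to be efficient.
The proof uses uniform rather than on-average stability.
Finally, the results describe what stable learners retain, and do not improve the generalization bounds that stability gives directly.

\appendix

\section{Technical Lemmas}

The first lemma collects relations between the width and the Gaussian channel. Relations of this kind are developed by \citet{zadik}.

\begin{lemma}\label{lem:channel}
Let $F$ be bounded, let $O=F+\sigma N$ with $N$ independent of $F$, and put $I_F(\sigma)=I(F;O)$.
Let $F'$ be a conditionally independent copy of $F$ given $O$. Then
\[
\E|F-F'|^2\le2\sigma\w(F),\qquad I_F(\sigma)\le\w(F)/\sigma .
\]
If $F$ takes finitely many values, then also $\w(F)\le C\int_0^\infty I_F(\sigma)\,d\sigma$.
\end{lemma}

\begin{proof}
Put $N'=(O-F')/\sigma$, so that $(F',N')$ has the law of $(F,N)$. Then
\[
\E|F-F'|^2=\sigma\E\ip{F-F'}{N'-N}=\sigma\E\ip F{N'}+\sigma\E\ip{F'}N\le2\sigma\w(F).
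\]
So the minimum mean-square error satisfies $\operatorname{mmse}(\sigma)\le\sigma\w(F)$.
The identity $I_F(\sigma)=\frac12\int_0^{\sigma^{-2}}\operatorname{mmse}(s^{-1/2})\,ds$ of \citet{guo} gives the second bound.

By monotonicity, the same identity gives $\operatorname{mmse}(\sigma)\le2\sigma^2I_F(\sigma)$.
Hence $\DR_F(r)r^{-1/2}\le\sqrt2\inf\{\sigma:I_F(\sigma)\le r\}$.
Integrate over $r$ and use Proposition~\ref{prop:mmt}.
\end{proof}

\begin{lemma}\label{lem:add}
Let $u,v$ be jointly distributed, with $v$ taking at most $e^A$ values. Then
$\w(v)+\w(u)\le\w(v+u)+\sqrt{8A}\,\|u\|_2$.
\end{lemma}

\begin{proof}
Take standard Gaussians $N_1,N_2$, coupled with $(u,v)$ so as to attain $\w(v)$ and $\w(u)$, respectively.
We have $I(N_j;v)\le A$.
By the inequality $W_2^2\le2\,\mathrm{KL}$ of \citet{t2}, the law of $N_j$ given $v$ has mean squared Wasserstein distance at most $2A$ from the standard Gaussian.
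We can therefore re-couple $N_1$ with $N_2$ given $v$, keeping the laws of $(v,N_1)$ and $(v,u,N_2)$, so that $\|N_1-N_2\|_2\le\sqrt{8A}$.
Then $\E\ip{v+u}{N_1}\ge\w(v)+\w(u)-\sqrt{8A}\|u\|_2$.
\end{proof}

\begin{lemma}\label{lem:swap}
There is an absolute $C_0\ge1$ with the following property.
Let $\theta\le1/C_0$, let $\pi$ be a probability vector, and let $\xi$ be a centered random vector with $|\xi_a|\le2\theta$ and variances $v_a$.
Let $\zeta$ be a centered Gaussian vector with the covariance of $\xi$. Then
\[
\E\log\sum_a\pi_ae^{\xi_a-C_0\theta v_a}\le\E\log\sum_a\pi_ae^{\zeta_a}.
\]
\end{lemma}

\begin{proof}
Let $b\in[0,1]$ and $\bar v=\sum_a\pi_av_a\le4\theta^2$.
Put $U=\sum_a\pi_a(e^{\xi_a-bv_a}-1)$ and $V=\sum_a\pi_a(e^{\zeta_a}-1)$.
All constants below are uniform in $b$ and in $\theta\le1$.
Taylor expansion and Minkowski's inequality give
\begin{gather*}
\E U=(\tfrac12-b)\bar v+O(\theta\bar v),\qquad\E V=\tfrac12\bar v+O(\theta\bar v),\\
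\|U-\ip\pi\xi\|_2+\|V-\ip\pi\zeta\|_2\le C\theta\sqrt{\bar v},\qquad|U|\le C\theta,\qquad\|V\|_6\le C\sqrt{\bar v}.
\end{gather*}
The variables $\ip\pi\xi$ and $\ip\pi\zeta$ have the same variance, which is at most $\bar v$. So $\E U^2-\E V^2=O(\theta\bar v)$.

For $x>-1$, we have $|\log(1+x)-x+x^2/2|\le|x|^3(1+(1+x)^{-1})$.
Moreover $(1+U)^{-1}\le C$, and $\|(1+V)^{-1}\|_2\le\sum_a\pi_a\|e^{-\zeta_a}\|_2\le C$ by Jensen's inequality.
Both cubic remainders thus have expectation $O(\theta\bar v)$, and
\[
\E\log(1+U)-\E\log(1+V)\le(C\theta-b)\bar v .
\]
Take $C_0=\max(C,1)$ and $b=C_0\theta$.
\end{proof}

In the next lemma, the Hessian formula is the weighted form of an identity of \citet{milman}.
The last inequality is in the spirit of \citet{delalande}.

\begin{lemma}\label{lem:hessian}
Let $f_1,\dots,f_q\in\R^k$ be affinely independent, and let $\Lambda=\sum_{j\le k}\max_{a,b}|f_{a,j}-f_{b,j}|$.
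Write $\w(p)=\w(f_Y)$ for $Y\sim p$.
Then $\w$ is smooth on the open simplex.
At each $p$, its Hessian on sum-zero vectors is $-\Lap^+$, where $\Lap^+$ is the pseudoinverse of the Laplacian $\Lap$ of a connected weighted graph.
For any Euclidean vectors $h_1,\dots,h_q$, with $\cE(h)=\sum_{a,b}\Lap_{ab}\ip{h_a}{h_b}$,
\[
\w(h_Y)^2\le\w(p)\,\cE(h),\qquad\sd(h_Y)^2\le2\Lambda\,\cE(h).
\]
\end{lemma}

\begin{proof}
The function $u(\lambda)=\E\max_a(\ip{f_a}N+\lambda_a)$ is smooth, because $(\ip{f_a-f_1}N)_{a>1}$ is a nondegenerate Gaussian.
Let $a(x)$ be the maximizing index at $N=x$.
Let $A_{ab}>0$ be the Gaussian surface measure of the facet between cells $a$ and $b$.
Then $\nabla u$ is the vector of cell masses, and $\nabla^2u$ is the Laplacian $\Lap$ with weights $A_{ab}/|f_a-f_b|$.
By \eqref{eq:dual}, $-\w$ is the Legendre transform of $u$.
This gives smoothness and the Hessian formula, with $\lambda$ chosen so that $\nabla u(\lambda)=p$.
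The divergence theorem gives
\[
\w(p)=\E\ip{f_{a(N)}}N=\sum_{a<b}A_{ab}|f_a-f_b|.
\]

Apply Proposition~\ref{prop:iso} to mollifications of $x\mapsto h_{a(x)}$, adding dummy coordinates to equalize the dimensions.
The derivative of this map has rank one on each facet. In the limit we get $\w(h_Y)\le\sum_{a<b}A_{ab}|h_a-h_b|$, and Cauchy--Schwarz gives the first inequality.

For the second, fix all coordinates of $x$ except $x_j$.
Along almost every such line, facets are crossed at points $t_l$.
At $t_l$, the function $h_{a(x)}$ jumps by some $\Delta_l$, and $f_{a(x),j}$ increases by some $s_l>0$.
We have $\sum_ls_l\le\Lambda_j$, the $j$th summand of $\Lambda$.
Let $\varphi$ be the standard normal density.
Comparing with the value at $x_j=0$ and using Cauchy--Schwarz, the variance along the line is at most
\[
\Lambda_j\sum_l\PP(N_j>|t_l|)\frac{|\Delta_l|^2}{s_l}\le2\Lambda_j\sum_l\varphi(t_l)\frac{|\Delta_l|^2}{s_l}.
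\]
The $j$th component of the unit normal to the facet has size $s_l/|f_a-f_b|$.
So the last sum, averaged over the other coordinates, is at most $\cE(h)$.
Sum over $j$ by the Efron--Stein inequality.
\end{proof}

\section{Proofs for Sec.~\ref{sec:main} Proposed Isoperimetric Approach}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:clt}}

The functional $\Phi$ is linear, vanishes when $h_y$ does not depend on $y$, and satisfies
\begin{equation}\label{eq:phi}
\Phi(h)=\sum_i\E_{(z,y)\sim\nu_i\otimes P_Y}\big[(r_i(z,y)-1)\,h_{y,i}(z)\big].
\end{equation}

\paragraph{Step 1: one scale.}
Suppose $u_Y$ takes at most $e^A$ values and $\|u_Y\|_2\le s$, where $A,s>0$.
We show, without using $\kappa\le1$, that
\begin{equation}\label{eq:onescale}
\Phi(u)\le\w(u_Y)+C\alpha^{1/4}s\sqrt A+\kappa s .
\end{equation}
Put $\theta=\sqrt\alpha$ and $T=\alpha^{1/4}s/\sqrt A$.
Let $\bar u$ be $u$ with every value $u_{y,i}(z)$ clipped to $[-\theta T,\theta T]$.
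Pointwise, $|u-\bar u|\le\min\{|u|,u^2/(\theta T)\}$ and $|r-1|\le\alpha+\sqrt{\chi_\alpha(r)}$.
So \eqref{eq:phi} gives
\[
\Phi(u-\bar u)\le\frac{\alpha s^2}{\theta T}+\kappa s .
\]

Index the values of $u_Y$ by $a$, with probabilities $p_a$.
Let $\xi_{i,a}=(\bar u_{a,i}(X_i)-\int\bar u_{a,i}\,d\nu_i)/T$, and let $v_{i,a}$ be its variance, so that $\sum_iv_{i,a}\le|u_a|^2/T^2$.
Let $\zeta_i$ be independent centered Gaussian vectors with the covariances of the $\xi_i$.
Apply Lemma~\ref{lem:swap} to each $i$ in turn, conditionally on the other coordinates. For every $\lambda$, we obtain
\[
T\,\E\log\sum_a\exp\Big(\frac{\lambda_a}T+\sum_i(\xi_{i,a}-C_0\theta v_{i,a})\Big)
\le TA+\E\max_a\Big(\lambda_a+T\sum_i\zeta_{i,a}\Big).
\]
On the left, keep only the term in which $a$ is the realized index.
This bounds the left side below by $\sum_ap_a\lambda_a+\Phi(\bar u)-C_0\theta s^2/T$.
Clipping and centering are contractions, so the Sudakov--Fernique inequality bounds the expected maximum on the right by $\E\max_a(\lambda_a+\ip{u_a}N)$.
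By \eqref{eq:dual},
\[
\Phi(\bar u)\le\w(u_Y)+TA+C_0\theta s^2/T .
\]
Substituting $\theta$ and $T$ proves \eqref{eq:onescale}.

\paragraph{Step 2: choosing the scales.}
Write $\w=\w(h_Y)$, $\DR=\DR_{h_Y}$ and $B=\alpha^{-1/4}$.
For each $j\ge1$, choose $\rho_j\in[\kappa B^{j-1},\kappa B^j]$ at which $\DR(r)\sqrt r$ is at most its average over that interval with respect to $dr/r$.
Stop at the first $J$ for which $\rho_J$ exceeds the logarithm of the number of values of $Y$.
Put $d_j=\DR(\rho_j)$ and $d_0=\sd(h_Y)$.
By Proposition~\ref{prop:mmt},
\begin{equation}\label{eq:cuts}
\Sigma:=\sum_{j=1}^Jd_j\sqrt{\rho_j}\le\frac{C\w}{\log B}.
\end{equation}

\paragraph{Step 3: combining the scales.}
Take $k$ independent copies of $(X,Y)$, and let $H$ be the concatenation of the $k$ vectors $h_Y$.
The hypothesis of the theorem holds for this system with parameters $\alpha$ and $\sqrt k\kappa$.
Also $\Phi(H)=k\Phi(h)$ and $\w(H)\le k\w$.

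By Shannon's rate-distortion theorem, as $k\to\infty$ there are functions $H_j$ of $H$, with at most $e^{2k\rho_j}$ values, such that $\|H-H_j\|_2\le\sqrt k(d_j+o(1))$.
We take $H_J=H$ and $H_0=\E H$.
The increment $U_j=H_j-H_{j-1}$ has at most $e^{4k\rho_j}$ values, and $\|U_j\|_2\le2\sqrt k(d_{j-1}+o(1))$.
By \eqref{eq:onescale},
\[
k\Phi(h)\le\sum_{j=1}^J\w(U_j)+Ck\sum_{j=1}^Jd_{j-1}\big(\alpha^{1/4}\sqrt{\rho_j}+\kappa\big)+o(k).
\]
We have $\w(U_1)=\w(H_1)$. For $j\ge2$, apply Lemma~\ref{lem:add} to $H_{j-1}$ and $U_j$.
Telescoping bounds the first sum by $k\w+8k\Sigma+o(k)$.

In the second sum, the term $j=1$ is at most $2\sqrt\kappa\,d_0$.
For $j\ge2$, we have $\rho_j\le B^2\rho_{j-1}$ and $\kappa\le\sqrt\kappa\le\sqrt{\rho_{j-1}}$, so these terms total at most $2\Sigma$.
Divide by $k$, let $k\to\infty$, and use \eqref{eq:cuts}. \qed

\subsection{Localization}

Let $P(a\mid x)$ be a channel from a finite product space with $n$ coordinates to a finite set.
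Call it \emph{$(\alpha,\kappa)$-private} if all its entries are positive and, for all neighbors $x,x'$,
\[
\sum_aP(a\mid x')\,\chi_\alpha\Big(\frac{P(a\mid x)}{P(a\mid x')}\Big)\le\frac{\kappa^2}n .
\]
By joint convexity of $f$-divergences, such a channel satisfies the hypothesis of Theorem~\ref{thm:clt} under \emph{every} product input law.
We write $\w_\nu$ for the width under input law $\nu$.

\begin{lemma}\label{lem:loc}
Let $Y\in\R^m$ be the output of an $(\alpha,\kappa)$-private channel, with $\alpha\le c$ and $\kappa\le1$.
Let $\Lambda$ be the sum of the ranges of its coordinates, and put $b=C\kappa\Lambda\log(1/\alpha)$.
For every product law $\nu$ and $\tau\in(0,1)$, there is a random product law $\nu'$, with at most $3\tau n$ nondegenerate coordinates in expectation, such that
\[
\w_\nu(Y)\le\tau^{-\frac12-\frac C{\log(1/\alpha)}}\big(\E\,\w_{\nu'}(Y)+b\big).
\]
\end{lemma}

\begin{proof}
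We may assume that the values $f_a$ of $Y$ are affinely independent: replace $f_a$ by $(f_a,\varrho e_a)$ and let $\varrho\to0$ at the end.

Let $\nu_{i,t}$ be independent Wright--Fisher diffusions started at $\nu_i$.
These are continuous martingales in the simplex with
\[
d[\nu_i(z),\nu_i(z')]_t=\big(\nu_{i,t}(z)\mathbf 1_{z=z'}-\nu_{i,t}(z)\nu_{i,t}(z')\big)\,dt .
\]
By duality with the coalescent, $\nu_{i,t}$ is a point mass except with probability at most $3e^{-t}$ \citep{kingman}.
We take $\nu'=\bigotimes_i\nu_{i,t}$ at $t=\log(1/\tau)$.

Let $p_t$ be the output law under $\bigotimes_i\nu_{i,t}$.
It is multilinear in independent martingales, so it is a martingale.
It stays in a compact subset of the open simplex because the channel is positive.
Its covariation is $d[p_a,p_b]_t=\ip{Q_a}{Q_b}dt$, where
\[
Q_a=\big(\PP_t(Y=f_a\mid X_i=\cdot)-p_{t,a}\big)_i\in\bigoplus_iL^2(\nu_{i,t}).
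\]
By It\^o's formula and Lemma~\ref{lem:hessian}, $\w(p_t)$ has drift $-\Theta/2$, with $\Theta=\sum_{a,b}\Lap^+_{ab}\ip{Q_a}{Q_b}$.

Put $h=\Lap^+Q$. Then $\Theta=\cE(h)=\sum_a\ip{h_a}{Q_a}=\Phi(h)$, with $\Phi$ computed under the current input law.
Write $\omega=1/\log(1/\alpha)$. Theorem~\ref{thm:clt} and Lemma~\ref{lem:hessian} give
\[
\Theta\le(1+C\omega)\sqrt{\w(p_t)\,\Theta}+C\sqrt{\kappa\Lambda\Theta}.
\]
Using $(x+y)^2\le(1+\omega)x^2+(1+1/\omega)y^2$, we get $\Theta\le(1+C\omega)(\w(p_t)+b)$.
Gr\"onwall's inequality now gives $\E\,\w(p_t)+b\ge e^{-(1+C\omega)t/2}\,\w(p_0)$.
\end{proof}

\subsection{Privacy of the Linearized Perturbation}

\begin{lemma}\label{lem:private}
Let $W$ be $1$-stable on a finite product space, and let $G$ be $\beta$-smooth with $\beta>0$.
Let $Y$ be the cell containing $\tilde G(W)$ in a finite partition of $\R^m$ into sets of positive volume.
For every integer $j\ge1$ there is $C_j$ such that, if $M\ge C_j$, this channel is $(M^{-1/2},\kappa)$-private with $\kappa^2=C_jnM^{-j}$.
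\end{lemma}

\begin{proof}
Positivity follows from the presence of $N_2$.
Let $|w'-w|\le1$ and $a=(w'-w)/M$.
Then $\tilde G(w')$ with noise $(N_1,N_2)$ equals $\tilde G(w)$ with noise $(N_1+a,\,N_2+s(N_1))$, where
\[
s(x)=\frac{G(w')-G(w)-\nabla G(w)(w'-w)}{\beta M^2}+\frac{Ax}M,\qquad A=\frac{\nabla G(w')-\nabla G(w)}\beta .
\]
The law of the shifted noise has density $e^\Xi$ with respect to the standard Gaussian, with
\[
\Xi=\ip{N_1}a-\tfrac12|a|^2+\ip{N_2}{s(N_1-a)}-\tfrac12|s(N_1-a)|^2 .
\]
Here $|a|\le1/M$, $\|A\|_F\le1$ and $|s(N_1-a)|\le(2+|AN_1|)/M$.
Since $|AN_1|$ is sub-Gaussian with an absolute constant, $\E e^{cM|\Xi|}\le C$.
Hence $\E(e^\Xi-1)^{2j}\le C_jM^{-2j}$ for $M\ge C_j$.
For $\alpha=M^{-1/2}$, we have $\chi_\alpha(r)\le M^{j-1}(r-1)^{2j}$.
The data-processing inequality for $f$-divergences completes the proof.
\end{proof}

\subsection{The Width on Few Coordinates}

\begin{lemma}\label{lem:local}
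Let $W$ be a $1$-stable function of $k\ge1$ independent finite-valued variables $X$.
Let $G:\R^d\to\R^m$ be $\beta$-smooth with $\|\nabla G\|_F\le1$. Then
\[
\w(G(W))\le\sqrt k+C\beta(k+m)\log^3(2k).
\]
\end{lemma}

\begin{proof}
By Efron--Stein, $\sd(W)\le\sqrt k$, so $\w(\nabla G(\E W)W)\le\sqrt k$.
It remains to bound the width of $R(W)$, where $R(w)=G(w)-\nabla G(\E W)w$.

Let $J_j(\sigma)$ be the supremum of $I(X;R(W)+\sigma N)$ over all $1$-stable functions $W$ of $2^j$ independent finite-valued variables, and all $\beta$-smooth $R$ with $\nabla R(\E W)=0$.
For $j=0$, we have $|R(W)-R(\E W)|\le\beta/2$, so $J_0(\sigma)\le\beta^2/(8\sigma^2)$.

For $j\ge1$, split $X$ into halves $X',X''$ and write $O=R(W)+\sigma N$. By independence,
\[
I(X;O)\le I(X';O\mid X'')+I(X'';O\mid X').
\]
Given $X''$, write $R(w)=Aw+R'(w)$ with $A=\nabla R(\E[W\mid X''])$.
Then $\E\|A\|_F\le\beta\sd(W)\le\beta2^{j/2}$, so the conditional width of $AW$ has mean at most $\beta2^j$.
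Also, $R'$ is admissible for $J_{j-1}$ under the conditional law.
Suppose $\sigma^2=s^2+\sigma'^2$.
Observing $AW$ and $R'(W)$ separately, with independent noises of sizes $s$ and $\sigma'$, reveals at least as much as $O$.
These observations are independent given $X$, so their joint information is at most the sum.
By Lemma~\ref{lem:channel},
\[
J_j(\sigma)\le2\beta2^j/s+2J_{j-1}(\sigma').
\]

Pad the input to length $2^j$ with $j=\lceil\log_2k\rceil$, and iterate with $s=\sigma/\sqrt{j+1}$ at every level. This gives
\begin{equation}\label{eq:localinfo}
I_{R(W)}(\sigma)\le C\beta k\log^{3/2}(2k)/\sigma+C\beta^2k\log(2k)/\sigma^2 .
\end{equation}
Changing one input changes $R(W)$ by at most $\beta(|W-\E W|+1)$, so $\sd(R(W))\le C\beta k$ by Efron--Stein.
The Gaussian capacity bound then gives
\[
I_{R(W)}(\sigma)\le\frac m2\log\Big(1+\frac{C\beta^2k^2}{m\sigma^2}\Big).
\]
Use \eqref{eq:localinfo} for $\sigma\in[\beta,\beta k]$ and the capacity bound elsewhere.
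We obtain $\int_0^\infty I_{R(W)}(\sigma)\,d\sigma\le C\beta(k+m)\log^3(2k)$, and Lemma~\ref{lem:channel} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:width}}

\paragraph{Reductions.}
Rescale so that $\gamma=1$. The range of $W$ then has diameter at most $n$.
Conditional expectations of $W$ on products of finite partitions are $1$-stable and approximate $W$ in $L^2$, so we may assume finite alphabets.
We may assume that $n$ is large in terms of $\delta$, since the width is always at most $m\sqrt n$.
We may also assume $m\le\sqrt n$.
Otherwise, split the functions into $O(m/\sqrt n)$ groups of size at most $\sqrt n$ and add their widths, each of which is at most $C_\delta n^{3/4+\delta}$.

Put $\beta=n^{-1/4}$.
The regularization of \citet{lasry} gives $1$-Lipschitz functions $\bar g_j$ with $\beta$-Lipschitz gradients and $|g_j-\bar g_j|\le C/\beta$.
The map $G=m^{-1/2}(\bar g_1,\dots,\bar g_m)$ is $\beta$-smooth, satisfies $\|\nabla G\|_F\le1$, and
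\begin{equation}\label{eq:smooth}
\w(g_1(W),\dots,g_m(W))\le\sqrt m\,\w(G(W))+Cmn^{1/4}.
\end{equation}
After a translation, $G(W)\in[-n,n]^m$.

\paragraph{Perturbing and localizing.}
Put $M=n^{\delta/2}$, $\alpha=M^{-1/2}$ and $\tau=mM^2/n\in(1/n,1)$.
Let $Y$ be the point of $(n^{-1}\mathbb Z\cap[-n,n])^m$ nearest to $\tilde G(W)$.
Under every input law, $\|Y-G(W)\|_2\le2M+\beta M^2\sqrt m$.
So the widths of $Y$ and $G(W)$ always differ by at most
\[
e:=2M\sqrt m+\beta M^2m=2\sqrt{\tau n}+\beta\tau n .
\]

By Lemma~\ref{lem:private} with $j=\lceil16/\delta\rceil$, the channel is $(\alpha,n^{-3})$-private.
Since $\Lambda\le2n^2$ can be sharpened to $\Lambda\le2nm\le2n^{3/2}$, we have $b\le1$ in Lemma~\ref{lem:loc}.
Also $\tau^{-C/\log(1/\alpha)}\le e^{4C/\delta}$.
Apply Lemma~\ref{lem:loc}, and then Lemma~\ref{lem:local} to the nondegenerate coordinates of $\nu'$.
Using Jensen's inequality and $m\le\tau n$,
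\[
\w(G(W))\le C_\delta\tau^{-1/2}\big(\sqrt{3\tau n}+C\beta\tau n\log^3(2n)+e+1\big)
\le C_\delta\sqrt n\,\big(1+\beta M\sqrt m\log^3(2n)\big).
\]
Substitute this into \eqref{eq:smooth}, and use $M\log^3(2n)\le C_\delta n^\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take $L=1$, and extend each $\ell(\cdot,z)$ to a $1$-Lipschitz function on $\R^d$.
Let $m=\lceil n^{1/2-\delta}\rceil$, draw $V=(V_1,\dots,V_m)\sim\mu^m$ independently of $S$, and put $F(w)=(\ell(w,V_j))_{j\le m}$.
Theorem~\ref{thm:width}, applied with $\delta/2$, gives for every value of $V$
\[
\w(F(W))\le m\epsilon_*,\qquad\epsilon_*:=C_\delta\gamma\sqrt{n/m}\le C_\delta\gamma n^{1/4+\delta/2}.
\]
For $s>0$, let $O_s=(V,F(W)+sN)$, and let $W_s$ be a posterior sample of $W$ given $O_s$.
Our surrogate is $\hat W=W_{s_0}$ with $s_0=\epsilon^2/(1600\epsilon_*)$.
It is weight-dependent and has the law of $W$.
If the constant in the hypothesis on $\epsilon$ is large enough, then $s_0\ge\gamma$, $\gamma\le\epsilon/4$ and $20\epsilon_*\log n\le\epsilon/8$.

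\paragraph{Information.}
Both $W$ and $W_s$ are independent of $V$. By Lemma~\ref{lem:channel},
\[
I(W_s;W,V)=I(W_s;W\mid V)\le m\epsilon_*/s .
\]
In particular, $I(\hat W;S)\le1600\,m\epsilon_*^2/\epsilon^2\le C_\delta n\gamma^2/\epsilon^2$.

\paragraph{Test distortion.}
Put $\Delta_s(z)=|\ell(W,z)-\ell(W_s,z)|$ and $\phi(z)=\min\{1,\Delta_s(z)^2/s^2\}$.
Lemma~\ref{lem:channel} gives $\E\sum_j\phi(V_j)\le2m\epsilon_*/s$.
Also $I(W,W_s;V)=I(W_s;V\mid W)\le m\epsilon_*/s$.
For any fixed function $\phi$ with values in $[0,1]$,
\[
\log\E\exp\Big(-\sum_j\phi(V_j)\Big)\le-(1-e^{-1})\,m\int\phi\,d\mu .
\]
The Donsker--Varadhan inequality therefore gives $(1-e^{-1})\,m\,\E\phi(Z')\le3m\epsilon_*/s$. Thus
\begin{equation}\label{eq:tail}
\E\min\{1,\Delta_s(Z')^2/s^2\}\le5\epsilon_*/s .
\end{equation}

For $s\ge s_0$, generate $O_s$ by adding noise to $O_{s_0}$.
Then $(\hat W,W_s)$ has the same law as $(W,W_s)$.
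By the triangle inequality and \eqref{eq:tail}, $\PP(\Delta_{s_0}(Z')>2s)\le10\epsilon_*/s$.
Since $\Delta_{s_0}\le n\gamma\le ns_0$,
\[
\dte\le\E\min\{\Delta_{s_0}(Z'),2s_0\}+\int_{2s_0}^{2ns_0}\frac{20\epsilon_*}u\,du
\le2\sqrt{5\epsilon_*s_0}+20\epsilon_*\log n\le\frac\epsilon4 .
\]

\paragraph{Training distortion.}
Let $W^{(i)}$ be the output after replacing $Z_i$ by a fresh copy, and put $\psi=|\ell(W^{(i)},Z_i)-\ell(\hat W,Z_i)|\le n\gamma$.
Given all the data and $V$, the noisy loss vectors generated from $W$ and from $W^{(i)}$ are Gaussians.
Their means differ by at most $a$ standard deviations, where
\[
a=\gamma\sqrt m/s_0\le C_\delta\gamma^2\sqrt n/\epsilon^2 .
\]
By enlarging the constant in the hypothesis on $\epsilon$, we can make $a$ an arbitrarily small multiple of $n^{-2\delta}$.
The likelihood ratio of the first Gaussian to the second then exceeds $2$ with probability at most $e^{-c/a^2}\le1/n$ under the first.

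If $\hat W$ were generated from $W^{(i)}$, then $Z_i$ would be a fresh example, and $\psi$ would have mean $\dte$.
Hence $\E\psi\le2\dte+\gamma$.
By stability, $\dtr\le2\dte+2\gamma\le\epsilon$. \qed

\section{Proofs for Sec.~\ref{sec:lower} Tightness Study}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\mu$ be uniform on $\{\pm m^{-1/2}\}^m$, and let $\ell(w,z)=-\ip wz$.
Put $\rho=\gamma\sqrt n/(2\sqrt m)$ and $\mathcal W=[-\rho/2,\rho/2]^m$.
Let $W$ be the projection of $(\gamma/2)\sum_iZ_i$ onto $\mathcal W$, which is $\gamma$-stable.
The variables $W_j/\rho$ are independent, and each is a standardized sum of $n$ signs clipped to $[-1/2,1/2]$.
There is an absolute $c_1>0$ such that $W_j$ lies in any interval of length $2c_1\rho$ with probability at most $1/2$.
For intervals not containing $0$ this follows from symmetry, and for the others from the bound $\min\{1/2,n^{-1/2}\}$ on binomial atoms.

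By Khintchine's inequality,
\[
\dte\ge\frac{\E|W-\hat W|}{\sqrt{2m}}\ge\frac1{\sqrt2\,m}\sum_j\E|W_j-\hat W_j| .
\]
Suppose $\dte\le c_1\rho/12$.
By Markov's inequality, $\PP(|W_j-\hat W_j|\le c_1\rho)\ge3/4$ for at least half of the indices $j$.
Under independence, this probability would be at most $1/2$.
So $I(W_j;\hat W_j)\ge c$ for these indices, and
\begin{equation}\label{eq:lower}
\dte\le c\gamma\sqrt{n/m}\quad\Longrightarrow\quad I(\hat W;S)\ge\sum_jI(W_j;\hat W_j)\ge cm .
\end{equation}
Choose the largest $m$ with $\epsilon\le c\gamma\sqrt{n/m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
An example is a uniform pair $(b,z)\in\{\pm1\}\times\{\pm1\}^n$.
Let $X\in\{\pm1\}^n$ collect the bits $b$ of the training examples.
Put $\rho=\gamma n^{1/4}/2$ and $\sin\theta=n^{-1/4}$, and let $\mathcal W$ be the ball of radius $\rho$ in $\R^{2^n}$. Define
\[
u_x=\bigotimes_{i=1}^n(\cos\theta,\,x_i\sin\theta),\qquad W=\rho u_X,\qquad
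\ell(w,(b,z))=\max_{y\in\{\pm1\}^n:\,\ip yz\ge0}\ip w{u_y}.
\]
The loss is convex and $1$-Lipschitz, and $W$ has stability $2\rho\sin\theta=\gamma$.
With $d_H$ the Hamming distance, $\ip{u_x}{u_y}=(1-2/\sqrt n)^{d_H(x,y)}$.
So the profile $f_x(z)=\ell(\rho u_x,(b,z))$ equals $\rho$ if $\ip xz\ge0$, and is at most $\rho/e$ if $\ip xz\le-\sqrt n$.

Suppose $d_H(x,x')\ge n/4$.
Let $A$ and $B$ be the sums of $x_iz_i$ over the coordinates where $x$ and $x'$ agree and disagree, respectively.
By independence, Chebyshev's inequality and the central limit theorem, the event $\{|A|\le2\sqrt n,\ B\ge3\sqrt n\}$ has probability at least $c$.
On this event, $\ip xz\ge0$ and $\ip{x'}z\le-\sqrt n$.
Therefore $\|f_x-f_{x'}\|_{L^1(\mu)}\ge c_2\rho$ for an absolute $c_2>0$.

Let $f_{\hat X}$ be a profile closest to $\ell(\hat W,\cdot)$ in $L^1(\mu)$, so that $\E\|f_X-f_{\hat X}\|_{L^1(\mu)}\le2\epsilon$.
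If $\epsilon\le c_2\rho/4$, then $d_H(X,\hat X)<n/4$ with probability at least $1/2$.
Under independence, this probability would be at most $e^{-n/8}$.
Hence $I(\hat W;S)\ge I(\hat X;X)\ge n/16-\log2$.
\end{proof}

\section{Proofs for Sec.~\ref{sec:ext} Extensions}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
Apply Theorem~\ref{thm:main} with $\gamma=8D/\sqrt n$ and $\epsilon=C_\delta L\gamma n^{1/4+\delta}$.
Both distortions are at most $C_\delta LDn^{-1/4+\delta}$, and $I(\hat W;S)\le C_\delta\sqrt n$.
This gives the upper bound.

For the lower bound, rescale to $L=D=1$.
Use the problem of Theorem~\ref{thm:lower}(a) with $\gamma=2/\sqrt n$ and $m=\lceil\sqrt n\rceil$, whose domain has diameter $1$.
The empirical gradient is constant and the projection acts coordinatewise.
So GD started at $0$ outputs the projection of $n^{-1/2}\sum_iZ_i$, which is the algorithm used there.
By \eqref{eq:lower}, which holds for every $n$, each surrogate has either $\dte\ge cn^{-1/4}$ or $I(\hat W;S)\ge c\sqrt n$.
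In both cases $\mathcal B(\hat W)\ge cn^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Let $\mathcal K$ be the set of couplings of $P_W$ with itself whose MI is at most $C_\delta n\gamma^2/\epsilon^2$.
It is convex and weakly compact, because $P_W$ has compact support and relative entropy is convex and lower semicontinuous.

The information and test-distortion bounds in the proof of Theorem~\ref{thm:main} do not require $V_j$ and $Z'$ to have the training distribution.
So for any finite family of $1$-Lipschitz functions and any distribution on that family, some coupling in $\mathcal K$ has average distortion at most $\epsilon$.
By the minimax theorem, some coupling in $\mathcal K$ has distortion at most $\epsilon$ for every member of the family.
The closed sets $\{\pi\in\mathcal K:\E_\pi|g(W)-g(\hat W)|\le\epsilon\}$ thus have the finite intersection property.
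By compactness, they have a common element.
\end{proof}

\end{document}
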